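# The Functional LiNGAM under Unknown Mixing: Identifiability for Compact Operators and Regular Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider random functions $X=(X_1,\ldots,X_p)$ that follow a linear acyclic model but are observed only through $Y(t)=g(X(t))$. Here $g$ is an unknown homeomorphism of $\mathbb R^p$ onto a subset of $\mathbb R^q$. We prove that the distribution of $Y$ determines $p$, $g$, the causal graph and all causal operators, up to relabeling and affine rescaling of the nodes. This holds among models with compact operators, noise without Gaussian linear functionals, continuous paths, and weakly continuous likelihood ratios for smooth shifts. Examples are smooth periodic kernels with noise whose Fourier coefficients are independent Laplace variables with polynomially decaying scales. We need no interventions, faithfulness, sparsity or Markov property in time. If $g$ is linear, the two continuity conditions can be dropped and Gaussian sensor noise is allowed. With feedback or a finite-dimensional hidden confounder, we still identify $g$, and we identify the operators up to finite rank. The corresponding statement for the graph among random vectors is false even for linear $g$.

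**Keywords:** Functional data, causal representation learning, Darmois-Skitovich theorem, LiNGAM

## 1. Introduction

Causal discovery usually assumes that the measured quantities are the causal variables. For linear relations with non-Gaussian noise, the LiNGAM of Shimizu et al. (2006) then identifies the whole graph, as a consequence of the theorem of Darmois (1953) and Skitovich (1953). Yang and Suzuki (2022) replaced the variables by random functions in order to estimate connections between brain regions; see also Yang et al. (2024). Zhou et al. (2023), Roy et al. (2023) and Li and Tan (2026) give other conditions for identifying a graph among functions, and Ni (2026) surveys the area. In these models, each recorded curve belongs to one node.

In brain recordings, however, each sensor receives signals from several regions, and its response may be nonlinear. A relation between two recorded curves may therefore come from the sensors alone. We aim to identify the causal model when the map from regions to sensors is unknown.

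For scalar variables this is impossible without further information (Section 2.1). Earlier work supplies such information in three main ways.

The first is to use interventions on the latent nodes, as Squires et al. (2023) do for linear mixing and Buchholz et al. (2023) do for nonlinear mixing. The second is to restrict the mixing, for example to have pure indicators (Silva et al., 2006), to be piecewise affine (Kivva et al., 2022), or to respect known groups (Morioka and Hyvärinen, 2024).

The third, which is closest to ours, is to use time. Hyvärinen and Morioka (2017), Hälvä et al. (2021) and Schell and Oberhauser (2023) separate nonlinear mixtures of independent processes, which corresponds to the empty graph. Gómez-Herrero et al. (2008) and Haufe et al. (2010) treat linear mixtures of autoregressive sources. Yao et al. (2022) treat nonlinear mixtures of sources that are independent given finitely many past values, and Ren et al. (2026) give generic results for a class of continuous-time processes. In the functional LiNGAM, each noise is an entire dependent curve, and each effect depends on the entire curve of its cause. The sources are in general not independent given their past.

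Our starting point is a contrast in Yang and Suzuki (2022). Their identifiability theorem assumes an invertible operator, while their procedure assumes a compact one. In infinite dimensions no operator is both. This allows us to tell mixing, which is invertible, from causal effects, which are compact.

The contributions of this paper are the following.

- We identify the number of nodes, a nonlinear mixing map, the graph and the operators from one observational distribution (Theorem 9). We assume a mixing map that is a homeomorphism onto its image, compact operators, purely non-Gaussian noise, and the regularity condition of Definition 3.
- For injective linear mixing, we remove the regularity condition and allow Gaussian sensor noise with unknown covariance (Theorem 10). No moments are needed.
- In both settings, we allow feedback and finite-dimensional hidden confounders, at the cost of a finite-rank ambiguity in the operators (Theorem 11).
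- We verify the assumptions for a class of Karhunen-Loève models, and show that none of compactness, non-Gaussianity and regularity can be omitted from Theorem 9 (Section 4).

The main step is Theorem 6: a pointwise homeomorphism between regular random functions is affine if one of them is purely non-Gaussian. Its proof uses two known ideas. Jacobians cancel in mixed derivatives of a log-density at different times (Hyvärinen and Morioka, 2017; Hälvä et al., 2021). Nonlinear pointwise maps do not commute with weak limits (Tartar, 1979). The linear step combines the classical finite-difference proof of the Darmois-Skitovich theorem with an index of projections (compare Avron et al., 1994).

Section 2 collects the background. Section 3 proves the theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1 LiNGAM and Mixing

In the scalar LiNGAM, $X=TX+e$, where the $e_j$ are independent and non-Gaussian and the matrix $T$ is supported on a directed acyclic graph (DAG). Suppose that we observe $Y=MX$ for an unknown injective matrix $M$. Then

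$$Y=MX=\{M(I-T)^{-1}\}\,e .$$

The right side is a model with the empty graph. Thus the data say nothing about the edges. Under nonlinear mixing, even independent sources cannot be recovered (Hyvärinen and Pajunen, 1999).

### 2.2 Hilbert Spaces

Let $H=L^2[0,1]$ and $\mathcal D=C_c^\infty(0,1)$. We write $H_j$ for the $j$th summand of $H^p$ and $P_j$ for the orthogonal projection onto it. A matrix $N$ acts on $H^p$ by $(Nx)(t)=Nx(t)$. Since $H$ is infinite-dimensional, **this operator is compact only if $N=0$**.

**Proposition 1 (Riesz-Schauder; see Conway (1990))** *If $K$ is a compact operator on a Hilbert space, then the dimension of the kernel of $I+K$ is finite and equals the codimension of its range.*

We write $x_n\rightharpoonup x$ for weak convergence. We call $F:H^p\to\mathbb R$ *weakly continuous* if $x_n\rightharpoonup x$ implies $F(x_n)\to F(x)$. We put $\Delta_aF(x)=F(x+a)-F(x)$.

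For a measurable $\theta:[0,1]\to[0,1]$, let $E_n(\theta)=\{t:(nt\bmod 1)<\theta(t)\}$. Then

$$1_{E_n(\theta)}\,x\rightharpoonup\theta x\qquad(x\in H^p).\tag{1}$$

For simple $\theta$ this is the Riemann-Lebesgue lemma for periodic functions. The general case follows by bounding $\theta$ between simple functions. In particular, the disjoint open sets

$$J_n=\{t:0<(nt\bmod1)<\tfrac12\},\qquad J_n'=\{t:\tfrac12<(nt\bmod 1)<1\}$$

satisfy

$$2\cdot1_{J_n}x\rightharpoonup x,\qquad 2\cdot 1_{J_n'}x\rightharpoonup x.\tag{2}$$

### 2.3 Random Functions

We regard constants as Gaussian and write $\sim$ for equality in distribution.

**Proposition 2 (Cramér (1936))** *If the sum of two independent real random variables is Gaussian, then both are Gaussian.*

**Definition 3** *Let $X$ be a random element of $H^p$ with law $\mu$.*

1. *$X$ is purely non-Gaussian if $\langle u,X\rangle$ is non-Gaussian for every nonzero $u\in H^p$.*
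2. *An element $a\in H^p$ is a regular shift if there is a weakly continuous $r_a:H^p\to\mathbb R$ such that, for all Borel sets $B$,*
$$\mu(B+a)=\int_B\exp r_a\,d\mu .\tag{3}$$
3. *$X$ is regular if its paths are continuous and every $a\in\mathcal D^p$ is a regular shift.*

If $\mu$ had a density $\rho$, then $r_a$ would be $\Delta_a\log\rho$. Weak continuity says that this likelihood ratio is insensitive to very rapid oscillations of the curve. Proposition 12 gives a sufficient condition in terms of the Karhunen-Loève expansion.

**Lemma 4** *Let $X$ be regular, and let $\Sigma$ be the support of $\mu$ in $C([0,1],\mathbb R^p)$.*

1. *$\Sigma$ is invariant under adding continuous functions with compact support in $(0,1)$. Every set of full measure is dense in $H^p$.*
2. *For $a,b\in\mathcal D^p$ and all $x\in H^p$,*
$$r_{a+b}(x)=r_a(x+b)+r_b(x),\qquad\text{and hence}\qquad\Delta_br_a=\Delta_ar_b.\tag{4}$$
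3. *If the paths lie almost surely in an open set $O\subseteq\mathbb R^p$, then $O$ is dense and connected.*
4. *If $w\in\mathcal D^p$ is nonzero and $r_{sw}$ is affine for every $s\in\mathbb R$, then $X$ is not purely non-Gaussian.*

Proof. (1) Equivalent measures have the same support, so $\Sigma+\mathcal D^p=\Sigma$. The set $\Sigma$ is closed under uniform limits, which gives the invariance. It follows that $\Sigma$ is dense in $H^p$. A set of full measure contains a dense subset of $\Sigma$.

(2) The chain rule for densities gives (4) almost everywhere. Continuity and part 1 extend it to $H^p$.

(3) For any $z,z'\in\mathbb R^p$, part 1 gives $x\in\Sigma$ with $x(1/3)=z$ and $x(2/3)=z'$. Thus $X$ visits any two given balls with positive probability, while staying in $O$.

(4) Write $r_{sw}(x)=\langle u_s,x\rangle+c_s$ and $u=u_1$. By (4), for rational $s,s'$ we have $u_s=su$ and $c_{s+s'}=c_s+c_{s'}+ss'\langle u,w\rangle$. Hence $c_s=\frac12s^2\langle u,w\rangle+\kappa s$ on the rationals, for some $\kappa$. Equation (3) gives $\mathbb E\exp(s\langle u,X\rangle)=\exp(-c_s)$ for rational $s$, so $\langle u,X\rangle$ is Gaussian. If $u=0$, then $r_w=0$ and $\mu$ is invariant under translation by $w$. This is impossible for a probability measure. □

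## 3. Functional LiNGAM under Unknown Mixing

### 3.1 The Model

The latent functions satisfy

$$X_k=\sum_{j\ne k}T_{kj}X_j+e_k,\qquad k=1,\ldots,p,\tag{5}$$

where $e_1,\ldots,e_p$ are independent random elements of $H$. The graph has an edge $j\to k$ when $T_{kj}\neq0$, and we assume that it is a DAG. We put $T=(T_{kj})$ with $T_{jj}=0$, $W=I-T$ and $A=W^{-1}$, so that $X=Ae$. We observe

$$Y(t)=g(X_1(t),\ldots,X_p(t)),\qquad t\in[0,1],\tag{6}$$

where $g:\mathbb R^p\to\mathbb R^q$ is a homeomorphism onto its image. The number $p$, the map $g$, the operators and the noise laws are all unknown. Our conditions are:

- **(A1)** Every $T_{kj}$ is compact.
- **(A2)** Every $e_j$ is purely non-Gaussian.
- **(A3)** $X$ is regular.

We also consider the *extended model*

$$X=TX+e+\eta .\tag{7}$$

Here the graph may contain cycles, provided that $T_{jj}=0$ and $W$ is invertible. The confounder $\eta$ is independent of $e$ and takes values in an unknown finite-dimensional subspace of $H^p$. Its law is arbitrary, and it may affect every node.

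In both models, (A1) implies that $A-I=TA$ is compact. By Proposition 2, (A2) implies that $X$ is purely non-Gaussian.

Two statements lead to the main theorem:

- a pointwise map between two such models is affine (Section 3.2), and
- an affine map between two such models only relabels and rescales the nodes (Section 3.3).

### 3.2 Pointwise Maps

For a map $h$ on a subset of $\mathbb R^p$, we write $hx$ for the function $t\mapsto h(x(t))$.

Let $O\subseteq\mathbb R^p$ be open and connected, let $x_0:[0,1]\to O$ be continuous, and let $G\subseteq(0,1)$ be open. A *path modification* of $x_0$ on $G$ is a continuous $O$-valued function that equals $x_0$ outside a compact subset of $G$. A *simple modification* is a measurable $O$-valued function that equals $x_0$ outside $G$ and takes finitely many values on $G$. We write $H^p(G)$ for the elements of $H^p$ that vanish outside $G$.

**Lemma 5** *Every simple modification is an almost everywhere limit of path modifications with values in a fixed compact subset of $O$. If $O$ is dense, each of the two kinds of modifications is dense in $x_0+H^p(G)$.*

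Proof. Let $x$ be a simple modification. Choose a compact path-connected set $\Gamma\subset O$ that contains the ranges of $x_0$ and $x$. Up to a set of arbitrarily small measure, $G$ is covered by finitely many disjoint closed intervals in $G$, on each of which $x$ equals one of its values. Use these constants on the intervals, and join them to $x_0$ by paths in $\Gamma$ on short adjacent intervals. This gives path modifications that converge to $x$ in measure, and a subsequence converges almost everywhere. The second claim follows because simple functions with values in a dense set are dense in $L^2$. □

**Theorem 6** *Let $X$ and $X'$ be regular random elements of $H^p$ and $H^{p'}$, and let $X$ be purely non-Gaussian. Let $h:O\to O'$ be a homeomorphism between open subsets of $\mathbb R^p$ and $\mathbb R^{p'}$. Suppose that the paths of $X$ lie in $O$ almost surely and that $hX\sim X'$. Then $p=p'$ and $h(z)=Nz+c$ for an invertible matrix $N$ and a vector $c$.*

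Proof. Let $r_a$ and $r'_b$ be the functions in (3) for $X$ and $X'$. By Lemma 4, $O$ and $O'$ are dense and connected. Take $y_1,y_2\in O'$ whose midpoint $y_0$ lies in $O'$, and put

$$z_0=h^{-1}(y_0),\qquad z_1=\tfrac12\{h^{-1}(y_1)+h^{-1}(y_2)\},\qquad v=z_1-z_0 .$$

It suffices to prove $v=0$. Indeed, $h^{-1}$ is then continuous and midpoint-affine on every ball in $O'$, so it is affine on the connected set $O'$. An affine homeomorphism between open sets has an invertible linear part.

*Step 1: shifts at different times commute.* Let $a\in\mathcal D^p$ and $b\in\mathcal D^{p'}$ have disjoint supports, and define

$$\sigma x=x+a,\qquad\tau_b x=h^{-1}(hx+b).$$

Let $\Sigma_{a,b}$ be the set of $x\in\Sigma$ such that $x$ and $x+a$ are $O$-valued and $hx+b$ is $O'$-valued. It is relatively open in $\Sigma$, and it has full measure by (3). The maps $\sigma$ and $\tau_b$ are injective and preserve null sets. For Borel $B\subseteq\Sigma_{a,b}$, the relation $hX\sim X'$ gives

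$$\mu(\tau_bB)=\int_B\exp r_b'(hx)\,d\mu(x).$$

The two maps change $x$ at disjoint sets of times, so $\sigma\tau_b=\tau_b\sigma$. Computing the density of this composition in both orders gives

$$r_a(\tau_bx)-r_a(x)=r_b'(h(x+a))-r_b'(hx)\tag{8}$$

almost everywhere. Both sides are continuous in the uniform norm on $\Sigma_{a,b}$, so (8) holds on all of $\Sigma_{a,b}$.

*Step 2: oscillation on a third set of times.* Let $G\subseteq(0,1)$ be open and disjoint from the supports of $a$ and $b$. Fix $x_0\in\Sigma_{a,b}$ and put

$$\psi=\tau_bx_0-x_0,\quad\psi'=h(x_0+a)-hx_0,\quad\Psi=\Delta_\psi r_a,\quad\Psi'=\Delta_{\psi'}r_b' .$$

The functions $\Psi$ and $\Psi'$ are weakly continuous. Every path modification $x$ of $x_0$ on $G$ belongs to $\Sigma_{a,b}$ and gives the same $\psi$ and $\psi'$. Hence (8) becomes

$$\Psi(x)=\Psi'(hx).\tag{9}$$

By Lemma 5 and bounded convergence, (9) also holds for simple modifications.

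For measurable $E\subseteq G$ and $z\in\mathbb R^p$, let $x^{E,z}$ equal $z$ on $E$ and $x$ elsewhere. Let $x$ be a simple modification. Define $x_n$ to be $h^{-1}(y_1)$ on $E\cap J_n$, $h^{-1}(y_2)$ on $E\setminus J_n$, and $x$ elsewhere. By (2),

$$x_n\rightharpoonup x^{E,z_1},\qquad hx_n\rightharpoonup h(x^{E,z_0}).$$

Applying (9) to $x_n$ and to $x^{E,z_0}$, we obtain

$$\Psi(x^{E,z_1})=\Psi'(h(x^{E,z_0}))=\Psi(x^{E,z_0}).\tag{10}$$

By density, the two outer terms are equal for every $x\in x_0+H^p(G)$.

Now take any such $x$ and a measurable $\theta:[0,1]\to[0,\frac12]$ that vanishes outside $G$. Put $w=(x-\theta z_0)/(1-\theta)$, which also lies in $x_0+H^p(G)$. By (1),

$$w^{E_n(\theta),z_0}\rightharpoonup x,\qquad w^{E_n(\theta),z_1}\rightharpoonup x+\theta v .$$

Thus (10) gives $\Psi(x+\theta v)=\Psi(x)$. Every bounded measurable $\varphi$ that vanishes outside $G$ is a finite signed sum of such functions $\theta$. Therefore

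$$\Delta_{\varphi v}\Delta_\psi r_a(x_0)=0 .\tag{11}$$

*Step 3: eliminating $h$.* Fix $a$, and let $G,G'\subseteq(0,1)\setminus\operatorname{supp}a$ be disjoint open sets. Let $x_0\in\Sigma$ be such that $x_0$ and $x_0+a$ are $O$-valued. Let $x_0+\psi$ be any path modification of $x_0$ on $G'$.

Choose $b_n\in\mathcal D^{p'}$, supported in $G'$, that converge uniformly to $h(x_0+\psi)-hx_0$. For large $n$ we have $x_0\in\Sigma_{a,b_n}$, and $\tau_{b_n}x_0\to x_0+\psi$ uniformly. Hence (11) holds for this $\psi$. Such $\psi$ are dense in $H^p(G')$ by Lemma 5, and such $x_0$ are dense in $H^p$ by Lemma 4. Consequently,

$$\Delta_{\varphi v}\Delta_\psi r_a=0\quad\text{on }H^p\tag{12}$$

for all $\psi\in H^p(G')$ and all bounded $\varphi$ that vanish outside $G$.

Next suppose only that $\psi\in H^p$ and the bounded function $\varphi$ vanish on $\operatorname{supp}a$. Apply (12) to $2\cdot1_{J_n}\varphi$ and $2\cdot 1_{J'_n}\psi$, and let $n\to\infty$. By (2) and weak continuity, (12) holds for $\varphi$ and $\psi$ as well.

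*Step 4: removing the remaining conditions on the supports.* Let $a,a'\in\mathcal D^p$ have disjoint supports, and let $\chi\in\mathcal D$. By (4), we may put $F=\Delta_{a'}r_a=\Delta_ar_{a'}$. Write $\chi=\chi_1+\chi_2$ with $\chi_1=\chi1_{\operatorname{supp}a'}$.

Both $\chi_1$ and $a'$ vanish on $\operatorname{supp}a$, so Step 3 gives $\Delta_{\chi_1v}F=0$. Both $\chi_2$ and $a$ vanish on $\operatorname{supp}a'$, so it also gives $\Delta_{\chi_2v}F=0$. Hence $\Delta_{\chi v}F=0$. Since $\chi v\in\mathcal D^p$, equation (4) turns this into

$$\Delta_a\Delta_{a'}r_{\chi v}=0 .\tag{13}$$

Let $\psi_1,\psi_2\in H^p$. By approximation in norm, (13) holds with $2\cdot1_{J_n}\psi_1$ and $2\cdot1_{J_n'}\psi_2$ in place of $a$ and $a'$. Weak continuity of $r_{\chi v}$ then gives $\Delta_{\psi_1}\Delta_{\psi_2}r_{\chi v}=0$.

Thus $r_{\chi v}$ is affine for every $\chi\in\mathcal D$. Since $X$ is purely non-Gaussian, part 4 of Lemma 4 forces $v=0$. □

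### 3.3 Linear Maps

The Darmois-Skitovich theorems of Ghurye and Olkin (1962) and Myronyuk (2008) require invertible coefficients. We need a version in which only the whole operator matrix is invertible.

**Lemma 7** *Let $e$ and $e'$ be random elements of $H^p$, each with independent components, and let every $e_j$ be purely non-Gaussian. Let $U$ be bounded and invertible on $H^p$, and suppose that*

$$e+\zeta+Z\sim Ue'+\zeta'+Z'.$$

*Here the three terms on each side are independent, $Z,Z'$ are Gaussian, and $\zeta,\zeta'$ take values in a finite-dimensional subspace $L$. Put $R_k=UP_kU^{-1}$. Then $(I-P_j)R_kP_j$ has rank at most $\dim L$ for all $j,k$.*

Proof. Taking logarithms of characteristic functions near the origin gives

$$\sum_if_i(P_i\omega)=\sum_lf_l'(P_lU^*\omega)+c(\omega)+Q(\omega),\tag{14}$$

where $f_i$ and $f'_l$ belong to $e_i$ and $e'_l$. The function $c$ depends only on the projection of $\omega$ onto $L$, and $Q$ is a polynomial of degree at most two.

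Let $P_jx=0$ and $y=P_jR_k^*x$, and suppose that $y\perp L$. For small $s$, apply three differences to (14):

- $\Delta_{sy}$ removes $c$ and the terms $f_i$ with $i\ne j$;
- $\Delta_{sR_k^*x}$ removes the terms $f_l'$ with $l\ne k$, because $U^*R_k^*=P_kU^*$;
- $\Delta_{s(R_k^*-I)x}$ removes $f_k'$.

Together they also remove $Q$. Each of them shifts the argument of $f_j$ by $sy$. Hence $\Delta_{sy}^3f_j=0$ near the origin, and $s\mapsto f_j(sy)$ is a polynomial of degree at most two near zero. The variable $\langle y,e\rangle$ then has Gaussian moments, so it is Gaussian. Since $y\in H_j$, this forces $y=0$.

We have shown that the range of $P_jR_k^*(I-P_j)$ meets $L^\perp$ only at zero. Its dimension is therefore at most $\dim L$. Taking adjoints completes the proof. □

We call a matrix *monomial* if it is the product of a permutation matrix and an invertible diagonal matrix.

**Proposition 8** *Let $X$ and $X'$ follow extended models (7) on $p$ nodes that satisfy (A1), and let the first satisfy (A2). Suppose that*

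$$X'+Z'\sim NX+Z,$$

*where $N$ is an invertible matrix and $Z,Z'$ are Gaussian and independent of $X,X'$, respectively. Then $N$ is monomial and $T'-NTN^{-1}$ has finite rank. If both models are of the form (5), then $T'=NTN^{-1}$.*

Proof. Apply $WN^{-1}$ to both sides. We obtain the situation of Lemma 7 with $U=WN^{-1}A'$, and with $L=\{0\}$ if there are no confounders.

*The matrix $N$.* By (A1), $R_k$ differs from the matrix $N^{-1}P_kN$ by a compact operator. By Lemma 7, the off-diagonal blocks of $R_k$ are compact. A nonzero multiple of the identity on $H$ is not compact, so the matrix $N^{-1}P_kN$ is diagonal. It is an idempotent matrix of rank one, so it equals some $P_{\pi(k)}$. The relations $P_kN=NP_{\pi(k)}$ show that $N$ is monomial.

We may now replace $X'$ by $N^{-1}X'$, which follows a model of the same kind with operator $N^{-1}T'N$. Thus we assume $N=I$. Then

$$W=UW',\qquad U-I\text{ and }R_k-P_k\text{ are compact}.\tag{15}$$

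*The extended model.* Let $j\ne k$ and $K=P_jR_kP_j$, which is compact. Since $R_k^2=R_k$, the operator

$$(I-K)K=P_jR_k(I-P_j)R_kP_j$$

has finite rank. By Proposition 1, so does $K$. Together with Lemma 7, this shows that $P_jR_k$ has finite rank, and hence so does $P_jUP_k=P_jR_kU$.

The diagonal blocks of $W$ and $W'$ are identities. Comparing diagonal blocks in $W=UW'$ therefore shows that $U-I$ has finite rank. So does $T'-T=(U-I)W'$.

*The model (5).* Now $L=\{0\}$, so every $R_k$ commutes with every $P_j$. Let $H_{jk}=H_j\cap UH_k$ be the range of the idempotent $P_jR_k$. Then

$$H_j=\bigoplus_kH_{jk},\qquad UH_j=\bigoplus_iH_{ij}.$$

For $j\ne k$, the idempotent $P_jR_k$ is compact, so $d_{jk}=\dim H_{jk}$ is finite.

The operator $P_jU:H_j\to H_j$ is the identity plus a compact operator. Its kernel has dimension $\sum_{i\ne j}d_{ij}$, and its range is $H_{jj}$. Proposition 1 gives

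$$\sum_{i\ne j}d_{ij}=\sum_{k\ne j}d_{jk}\qquad\text{for every }j.\tag{16}$$

Suppose that $d_{jk}>0$ with $j\neq k$. Then there are nonzero $x\in H_j$ and $x'\in H_k$ with $x=Ux'$, that is, $Ax=A'x'$. Acyclicity gives $A'_{kk}=I$, so the $k$th component reads $A_{kj}x=x'\ne0$. Hence $k$ is a descendant of $j$ in the first DAG.

Choose such a $j$ as early as possible in a causal order of that DAG. By (16), $d_{ij}>0$ for some $i\ne j$. Then $i$ is an earlier node with the same property, a contradiction.

All the $d_{jk}$ therefore vanish, and $U$ is block diagonal. The diagonal blocks of $W=UW'$ give $U=I$, so $T=T'$. □

### 3.4 Identifiability

We can now prove the main theorem.

**Theorem 9** *Suppose that two models (5)-(6) satisfy (A1)-(A3) and give the same distribution of $Y$. Then $p=p'$, and there are a monomial matrix $N$ and a vector $c\in\mathbb R^p$ such that*

$$g(z)=g'(Nz+c)\ \text{ for all }z\in\mathbb R^p,\qquad T'=NTN^{-1},\qquad X'\sim NX+c .$$

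*In particular, the two DAGs agree after relabeling the nodes.*

Proof. By Lemma 4, $X(1/2)$ and $X'(1/2)$ have full support. Hence $g(\mathbb R^p)$ and $g'(\mathbb R^{p'})$ have the same closure, namely the support of $Y(1/2)$. Each image is locally compact, so it is open in this closure. Their intersection $S$ is therefore open in both images, and the paths of $Y$ lie in $S$ almost surely.

Put $O=g^{-1}(S)$, $O'=g'^{-1}(S)$ and $h=g'^{-1}\circ g:O\to O'$. Then $hX\sim X'$. Theorem 6 gives $p=p'$ and $h(z)=Nz+c$. Since $O$ is dense, $g(z)=g'(Nz+c)$ holds everywhere. Finally, apply Proposition 8 with $Z=c$ and $Z'=0$. □

Every monomial $N$ and every $c$ produce an equivalent model satisfying (A1)-(A3), so this ambiguity cannot be reduced. The theorem also recovers the latent curves of each subject, since $g'^{-1}(Y(t))=NX(t)+c$.

**Theorem 10** *Suppose that two models (5) satisfy (A1) and (A2), and that*

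$$MX+Z\sim M'X'+Z'.$$

*Here $M,M'$ are matrices with $q$ rows and full column rank, and $Z,Z'$ are Gaussian elements of $H^q$ independent of $X,X'$, respectively. Then $p=p'$, $M=M'N$ and $T'=NTN^{-1}$ for a monomial matrix $N$.*

Proof. Let $u\in\mathbb R^q$. By Proposition 2, the random function $u^\top(MX+Z)$ is Gaussian if and only if $M^\top u=0$. The same holds for the second model. Hence $M$ and $M'$ have the same column space, so $p=p'$ and $M=M'N$ with $N$ invertible. Apply a left inverse of $M'$ and use Proposition 8. □

The case $M=M'=I$ identifies the functional LiNGAM with compact operators, which the invertibility assumption of Yang and Suzuki (2022) does not cover.

**Theorem 11** *Theorems 9 and 10 hold for the extended model (7), under their respective assumptions, if the conclusion $T'=NTN^{-1}$ is replaced by the statement that $T'-NTN^{-1}$ has finite rank. In particular, the directed graph formed by the edges of infinite rank is identifiable up to relabeling.*

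Proof. Before invoking Proposition 8, the two proofs use the structural equations only through the fact that the latent functions are purely non-Gaussian. This also holds in (7). We then apply the first conclusion of Proposition 8. □

### 3.5 The Procedure

Theorem 9 makes minimum distance estimation consistent on compact families. Consider a family of models (5)-(6) that satisfy (A1)-(A3) and contain the true one. Suppose that it is indexed by a compact metric space, and that the law of $Y$ on $C([0,1],\mathbb R^q)$ depends continuously on the index in the topology of weak convergence.

Given $n$ independent complete recordings, choose the model whose law is nearest to the empirical law in the Prokhorov metric. The empirical law converges almost surely to the true law. By the triangle inequality, so does the fitted law. Almost surely, every limit point of the estimates therefore has the true distribution of $Y$. By Theorem 9, it has the true mixing map, graph and operators, up to $N$ and $c$. We make no claim about rates or computation.

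## 4. Examples

### 4.1 Models That Satisfy the Assumptions

Let a noise function have the Karhunen-Loève expansion

$$\epsilon=\sum_{l\ge1}\lambda_l\xi_l\phi_l,\qquad\lambda_l>0,\qquad\sum_l\lambda_l^2<\infty .\tag{17}$$

Here $\{\phi_l\}$ is an orthonormal basis of $H$, and the scores $\xi_l$ are independent with mean zero and variance one. Suppose that they have densities $\exp\ell_l$ such that, for one constant $C$,

$$|\ell_l(z+s)-\ell_l(z)|\le C|s|(1+|z|+|s|)\qquad(z,s\in\mathbb R).\tag{18}$$

This holds for identically distributed scores with a Laplace law, a logistic law, a Student law of finite variance, or a finite mixture of nondegenerate Gaussians.

**Proposition 12** *Under (17) and (18), every element of the range of the covariance operator of $\epsilon$ is a regular shift. If every score is non-Gaussian, then $\epsilon$ is purely non-Gaussian.*

Proof. Write $a_l=\langle a,\phi_l\rangle$ and $x_l=\langle x,\phi_l\rangle$. An element $a$ of the range satisfies $\sum_la_l^2/\lambda_l^4<\infty$. Define

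$$r_a(x)=\sum_l\left\{\ell_l\!\left(\frac{x_l+a_l}{\lambda_l}\right)-\ell_l\!\left(\frac{x_l}{\lambda_l}\right)\right\}.$$

The $l$th term is at most $C|a_l|\lambda_l^{-2}(\lambda_l+|x_l|+|a_l|)$ in absolute value. By the Cauchy-Schwarz inequality, the series converges uniformly on bounded subsets of $H$. Its terms are weakly continuous, so $r_a$ is weakly continuous.

Let $\mu$ be the law of $\epsilon$, and let $F$ be bounded and continuous with bounded support. The identity

$$\int F(x-a)\,d\mu(x)=\int F\exp r_a\,d\mu$$

holds when $a$ is replaced by a finite truncation. Passing to the limit gives (3).

For the last claim, let $u\neq0$ and choose $l$ with $u_l\ne0$. Then $\langle u,\epsilon\rangle$ is the sum of $u_l\lambda_l\xi_l$ and an independent variable. Proposition 2 applies. □

Now suppose that every $e_k$ is of this form with non-Gaussian scores, and that $X$ has continuous paths. Suppose also that the range of the covariance operator of $e_k$ contains $\mathcal D$ and every $T_{kj}\mathcal D$. A shift of $X$ by $a$ is a shift of $e$ by $Wa$. Writing $r^{(k)}$ for the functions that belong to $e_k$, we get

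$$r_a(x)=\sum_kr^{(k)}_{(Wa)_k}\big((Wx)_k\big).$$

Thus (A2) and (A3) hold. The bases, eigenvalues and score distributions may differ between nodes and need not be known.

For a concrete family, take the Fourier basis, Laplace scores, and $\lambda_l=l^{-\alpha_k}$ at node $k$, with any $\alpha_k>1$. Take any DAG and any operators

$$(T_{kj}x)(t)=\int_0^1\beta_{kj}(t,s)x(s)\,ds$$

with smooth kernels that are periodic in $t$. The noise series converge uniformly almost surely, and smooth periodic functions have rapidly decaying Fourier coefficients. Hence (A1)-(A3) hold.

### 4.2 None of the Three Assumptions Can Be Omitted

Each example has two nodes and satisfies the other two assumptions of Theorem 9.

*Compactness.* Let $e_1,e_2$ be independent noises from the concrete family. The curves $(e_1,e_1+e_2)$ arise from the edge $1\to2$ with $T_{21}=I$ and no mixing. They also arise from the empty graph with linear mixing. The same construction works for random vectors, where $I$ is compact. Thus Theorems 9 and 10 fail if $H$ is replaced by a finite-dimensional space.

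*Non-Gaussianity.* Use Gaussian scores in the concrete family, and let $T_{21}x$ be the constant function $\int x$. Only the constant Fourier coefficients interact. They form a scalar Gaussian pair, so the edge can be reversed.

*Regularity.* Keep this $T_{21}$, and let $e_2$ have Laplace scores. Let $e_1=\xi+\delta$, where $\xi$ is uniform on $\{0,1\}$. Let $\delta$ be an independent series in all the nonconstant Fourier functions, with independent uniform scores, scaled so that $\sup|\delta|\le1/4$. Then $e_1$ is purely non-Gaussian and $X=(e_1,\xi+e_2)$.

Choose a smooth $\varphi$ that equals $0$ on $[-\frac14,\frac14]$ and $1$ on $[\frac34,\frac54]$. Then $X(t)=g'(e_1(t),e_2(t))$ for the diffeomorphism $g'(z_1,z_2)=(z_1,z_2+\varphi(z_1))$. Again, one edge and the empty graph give the same distribution.

## 5. Conclusion

We showed that the functional LiNGAM can be identified from an unknown nonlinear mixture of its curves, provided that the mixing is a homeomorphism onto its image and (A1)-(A3) hold. Each part of the proof uses the infinite dimension. Weak limits determine the linear structure of the latent space, compactness determines its axes, and the Fredholm index determines the operators.

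Condition (A3) excludes analytic paths and bounded scores. For such noise, we have identified the model only under linear mixing. Further questions are whether Theorem 9 extends to analytic paths, what can be identified with fewer sensors than nodes, and how fine the time grid must be for accurate estimation.
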